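\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\FN}{\widehat{\mathbf{N}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title{Metrically Subregular Conic Inequalities in Finite Dimensions and
Characterizations of H\"older Moduli of Subsmoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which moduli of subsmoothness force a closed subset of $\R^n$ to be,
locally, the solution set of a metrically subregular conic inequality given by a
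$C^1$ mapping and a finite-dimensional closed convex cone. For $n\ge3$, all sets
that are subsmooth with a given concave modulus $\omega$ have such a description if
and only if $\omega(r)=O(r^\alpha)$ for some $\alpha>0$. In the plane no condition
on $\omega$ is needed. Likewise, all $\omega$-semiconvex functions on $\R^n$ are
amenable if and only if $n=1$ or $\omega$ is of this H\"older type. In particular,
there is a lower-$C^1$ function of two variables that is amenable at no point.

For $0<\alpha\le1$, a single $C^1$ embedding of $\R^n$ in dimension at most
$12n/\alpha$ represents, as convex composites, all sets and functions with modulus
$r^\alpha$. No single mapping into dimension less than $n/\alpha$ represents all
these functions.

As an application, we show that any system of uniformly $C^{1,\alpha}$ inequalities
with a local error bound can be replaced locally by one subregular convex-composite
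constraint of dimension at most $12n/\alpha$. In contrast, for each $N$ there are
$N$ inequalities of class $C^1$ in $\R^3$, satisfying the Mangasarian--Fromovitz
condition, for which such a constraint must have dimension at least $N$.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out which classes of subsmooth sets can be
described by smooth, metrically subregular conic inequalities in finite dimensions.
The answer leads to characterizations of H\"older moduli. It also settles the
relation between lower-$C^1$ functions and amenable functions.

Let $K\subseteq\R^m$ be a closed convex cone and let $\Phi$ be a $C^1$ mapping from
an open subset of $\R^n$ into $\R^m$. The conic inequality $\Phi(x)\le_K0$ has the
solution set $S=\Phi^{-1}(-K)$. It is \emph{metrically subregular} at $\bar x\in S$
if, for some $\tau>0$,
\begin{equation}\label{eq:msr}
 \dd(x,S)\le\tau\,\dd(\Phi(x),-K)\quad\text{for all $x$ near $\bar x$}.
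\end{equation}
Without \eqref{eq:msr} the description says nothing about $S$, since every closed
set is the zero set of a smooth function. With \eqref{eq:msr}, each normal to $S$
comes from a Lagrange multiplier of controlled norm. Mohammadi and Mordukhovich
\cite{MM} developed a calculus for sets with descriptions of this kind, which they
call subamenable.

Wei, Th\'era and Yao \cite{WTY} studied such multiplier conditions, known as basic
constraint qualifications ($\mathbf{BCQ}$), for multifunctions and conic
inequalities in Asplund spaces. These conditions are necessary for metric
subregularity but are not sufficient in general. It is shown in \cite{WTY} that
their quantitative form is sufficient for composite-convex multifunctions
$G\circ g$, where $G$ has a convex graph and $g$ is a $C^1$ mapping with surjective
derivative. Earlier, Zheng and Ng \cite{ZN08,ZN09} obtained dual characterizations
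under an intrinsic hypothesis, based on the subsmoothness introduced by Aussel,
Daniilidis and Thibault \cite{ADT}.

It is natural to compare the two kinds of hypothesis. Solution sets satisfying
\eqref{eq:msr} are subsmooth (see Lemma~\ref{lem:model}). \emph{Is every subsmooth
set locally such a solution set?} For functions, the intrinsic class consists of
Spingarn's lower-$C^1$ functions \cite{Sp}. On $\R^n$ these are the locally
Lipschitz approximately convex functions of Ngai, Luc and Th\'era \cite{NLT}; see
\cite{DG}. The composite class consists of the amenable functions of Poliquin and
Rockafellar \cite{PR}. \emph{Is every lower-$C^1$ function amenable?}

The second-order version has a classical answer. By a theorem of Rockafellar
\cite{R}, a lower-$C^2$ function is locally a convex function minus a multiple of
$\|x\|^2$. It is therefore a convex function of $(x,\|x\|^2)\in\R^{n+1}$; see also
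\cite[10.33 and 10.36]{RW}. At first order, the definition of a lower-$C^1$ function
as a maximum over a compact set $T$ gives a convex-composite representation only
through $C(T)$, which is in general infinite-dimensional and not Asplund. The
intermediate lower-$C^{1,\alpha}$ classes were studied by Daniilidis and Malick
\cite{DM}. Geometric properties shared by amenable sets and lower-$C^1$ epigraphs
appear in \cite{LNT}. We are not aware of an answer to either question in the
literature, even for H\"older moduli.

We answer both questions for every concave modulus $\omega$
(Theorem~\ref{th:main}). All $\omega$-subsmooth subsets of $\R^{n+1}$ have a
finite-dimensional subregular conic description if and only if $n=1$ or
$\omega(r)=O(r^\alpha)$ for some $\alpha>0$. The same condition is necessary and
sufficient for all $\omega$-semiconvex functions on $\R^n$ to be amenable.

The positive part rests on a substitute for the paraboloid $(x,\|x\|^2)$. This is a
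$C^1$ copy of $\R^n$, in dimension at most $12n/\alpha$, which at every point moves
away from a supporting hyperplane at least as fast as $r^{1+\alpha}$. Two ideas in
its construction are borrowed: the use of rapid spirals, from Nash \cite{Nash}, and
the cyclic reuse of finitely many coordinates, from Assouad \cite{As}.

The negative part uses the $\mathbf{BCQ}$. We construct a set whose faces oscillate
at widely separated scales, and show that the multipliers attached to different
scales must occupy different dimensions. The last step is a determinant argument
familiar from bounds on the eluder dimension \cite{RV}.

As an application, we estimate the dimension needed to aggregate smooth
inequalities into one convex-composite constraint. For $C^{1,\alpha}$ systems with
an error bound, it is bounded independently of the number of inequalities. For $C^1$
systems, no reduction at all is possible in general (Theorems~\ref{th:systems}
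and~\ref{th:dimension}).

Section~2 collects definitions and elementary facts. Section~3 contains the
representation theorems, the counterexample and the resulting characterizations.
Section~4 treats systems of inequalities and dimension bounds.

\section{Notation and preliminary results}

All norms are Euclidean. We write $\BB(x,\delta)$ for an open ball and $\dd(x,S)$
for the distance from $x$ to $S$. The Fr\'echet normal cone $\FN(S,x)$ consists of
all $\xi$ with $\ip{\xi}{y-x}\le o(\|y-x\|)$ for $y\in S$. The Fr\'echet
subdifferential $\widehat\partial f(x)$ consists of all $\xi$ with
$f(y)\ge f(x)+\ip{\xi}{y-x}-o(\|y-x\|)$.

We use three standard facts from \cite{RW}. If $x$ is a nearest point of $S$ to $y$,
then $y-x\in\FN(S,x)$. Unit vectors in $\FN(S,x)$ belong to
$\widehat\partial\dd(\cdot,S)(x)$. If $f$ is Lipschitz, the nonzero Fr\'echet normals
to $\epi f$ occur at points $(x,f(x))$ and are the positive multiples of $(\xi,-1)$
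with $\xi\in\widehat\partial f(x)$.

\medskip\noindent\textbf{Moduli.}
A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is a
\emph{H\"older modulus} if $\omega(r)=O(r^\alpha)$ as $r\downarrow0$ for some
$\alpha\in(0,1]$.

\medskip\noindent\textbf{Subsmooth sets and semiconvex functions.}
A closed set $S\subseteq\R^n$ is \emph{$\omega$-subsmooth around} $\bar x\in S$ if
there are $c>0$ and a ball $V=\BB(\bar x,\delta)$ such that
\begin{equation}\label{eq:subsmooth}
 \ip{\xi}{y-x}\le c\|\xi\|\,\|y-x\|\,\omega(\|y-x\|)
 \quad\text{for all }x,y\in S\cap V,\ \xi\in\FN(S,x).
\end{equation}
A real function $f$ is \emph{$\omega$-semiconvex around} $\bar x$ if there are $c>0$
and such a ball $V$ for which $f$ is Lipschitz on $V$ and each $x\in V$ has a vector
$\xi_x$ with
\begin{equation}\label{eq:semiconvex}
 f(y)\ge f(x)+\ip{\xi_x}{y-x}-c\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }y\in V.
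\end{equation}
The vectors $\xi_x$ are Fr\'echet subgradients, so they are bounded. We omit $\omega$
when the property holds for some modulus. By compactness, these are then the sets
that are subsmooth in the sense of \cite{ADT} at all points near $\bar x$, and the
functions that are lower-$C^1$ near $\bar x$; see \cite{Sp,DG,CS}.

The following facts are well known (cf.\ \cite{CS}). We include the short proofs.

\begin{lemma}\label{lem:basic}
In {\rm(i)--(iii)}, let $f$ be $\omega$-semiconvex around $\bar x\in\R^n$.
\begin{itemize}
\item[\rm(i)] The set $\epi f$ is $\omega$-subsmooth around $(\bar x,f(\bar x))$.
\item[\rm(ii)] If $f$ is differentiable at $\bar x$, then $\xi_x\to\nabla f(\bar x)$
as $x\to\bar x$, and $f$ is strictly differentiable at $\bar x$.
\item[\rm(iii)] If $n=1$, then near $\bar x$ the function $f$ is a primitive of a
regulated function (one having one-sided limits everywhere) whose jumps are
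nonnegative.
\item[\rm(iv)] Let $(f_t)$ be $C^1$ functions on an open convex set $V$, with
uniformly bounded gradients and $\|\nabla f_t(x)-\nabla f_t(y)\|\le c\,\omega(\|x-y\|)$.
If $\sup_tf_t$ is finite, then it is Lipschitz and satisfies \eqref{eq:semiconvex}
on $V$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:semiconvex} at $z=x+t(y-x)$, $0<t<1$, with test points $x$ and
$y$. This gives
\[
 f(z)\le(1-t)f(x)+tf(y)+2ct(1-t)\|y-x\|\,\omega(\|y-x\|).
\]
Letting $t\downarrow0$ shows that \eqref{eq:semiconvex} holds, with $2c$ in place of
$c$, for every element of $\widehat\partial f(x)$. This implies (i).

(ii) Passing to the limit in \eqref{eq:semiconvex} shows that every cluster point of
$\xi_x$ lies in $\widehat\partial f(\bar x)=\{\nabla f(\bar x)\}$. Strict
differentiability follows by using \eqref{eq:semiconvex} for $(x,y)$ and $(y,x)$.

(iii) For $x<y$, \eqref{eq:semiconvex} gives $\xi_x\le\xi_y+2c\,\omega(y-x)$. Hence
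the bounded function $x\mapsto\xi_x$ has one-sided limits, and the left limit never
exceeds the right one. This function equals $f'$ almost everywhere.

(iv) Take for $\xi_x$ a cluster point of $\nabla f_{t_k}(x)$, where
$f_{t_k}(x)\to\sup_tf_t(x)$.
\end{proof}

\medskip\noindent\textbf{Convex models and amenability.}
It is convenient to allow convex sets in place of cones.

\begin{definition}
A \emph{convex model of dimension $m$} for a closed set $S\subseteq\R^n$ at
$\bar x\in S$ consists of an open neighborhood $U$ of $\bar x$, a $C^1$ mapping
$g:U\to\R^m$, a closed convex set $C\subseteq\R^m$ and a number $\tau\ge1$ such that
\begin{equation}\label{eq:model}
 g(S\cap U)\subseteq C,\qquad \dd(x,S)\le\tau\,\dd(g(x),C)\quad\text{for all }x\in U.
\end{equation}
\end{definition}

In this case $S\cap U=g^{-1}(C)$. A model at $\bar x$ is also a model at nearby
points of $S$. Models are carried over by invertible affine changes of the variable
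$x$, and a model for $S\times\R^k$ restricts to a model for $S$. None of these
operations changes the dimension.

A function $f$ is \emph{amenable} at $\bar x$ \cite[Definition 10.23]{RW} if
$f(\bar x)$ is finite and $f=\varphi\circ g$ near $\bar x$, where $g$ is a $C^1$
mapping into some $\R^m$, $\varphi$ is proper, lower semicontinuous and convex, and
$\nabla g(\bar x)^*$ annihilates no nonzero normal to ${\rm dom}\,\varphi$ at
$g(\bar x)$. The last condition is automatic if $\varphi$ is finite.

Part (i) of the next lemma is the known quantitative $\mathbf{BCQ}$; see
\cite{MM,WTY} for more general versions.

\begin{lemma}\label{lem:model}
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{eq:model} holds. For $x\in S\cap U$ and
$\xi\in\FN(S,x)$ there is $p\in\R^m$ with
\begin{equation}\label{eq:bcq}
 \|p\|\le\tau\|\xi\|,\qquad\nabla g(x)^*p=\xi,\qquad
 \ip{p}{g(y)-g(x)}\le0\quad\text{for all }y\in S\cap U.
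\end{equation}
In particular, $S$ is subsmooth around $\bar x$.
\item[\rm(ii)] If $S$ has a convex model of dimension $m$ at $\bar x$, then near
$\bar x$ it is the solution set of a $C^1$ conic inequality satisfying
\eqref{eq:msr}, with a closed convex cone in $\R^{m+1}$. Conversely, every such
inequality is a convex model.
\item[\rm(iii)] If a continuous function $f:\R^n\to\R$ is amenable at $\bar x$, then
$\epi f$ has a convex model at $(\bar x,f(\bar x))$.
\item[\rm(iv)] Let $g$ be $C^1$ and let $\varphi:\R^m\to\R$ be convex and Lipschitz.
Suppose that, near $\bar x\in S$, one has $\varphi\circ g\le0$ on $S$ and
$\dd(\cdot,S)\le\tau\max\{\varphi\circ g,0\}$. Then $S$ has a convex model of
dimension $m$ at $\bar x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $\|\xi\|=1$. By \eqref{eq:model}, $\xi$ is a Fr\'echet subgradient
of $\tau\,\dd(g(\cdot),C)$ at $x$. It is therefore a subgradient at $0$ of the convex
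function $h\mapsto\tau\,\dd(g(x)+\nabla g(x)h,C)$. The chain rule of convex analysis
gives \eqref{eq:bcq}. For $y\in S\cap U$ it follows that
\[
 \ip{\xi}{y-x}\le\tau\|\xi\|\,\|g(y)-g(x)-\nabla g(x)(y-x)\|,
\]
which proves subsmoothness.

(ii) After shrinking $U$ and intersecting $C$ with a large closed ball, we may assume
that $C$ is compact. Put $K=[0,\infty)(C\times\{1\})$ and $\Phi=-(g,1)$. For
$z'\in C$ and $t\ge0$ we have $\|z-z'\|\le\|z-tz'\|+|1-t|\,\|z'\|$. Hence $\dd(z,C)$
is at most a constant times $\dd((z,1),K)$, as required. For the converse, take
$g=\Phi$ and $C=-K$.

(iii) Locally, $\epi f$ is the inverse image of $\epi\varphi$ under
$(x,z)\mapsto(g(x),z)$. The adjoint derivative of this mapping annihilates no nonzero
normal to $\epi\varphi$ at $(g(\bar x),f(\bar x))$. By \cite[Example 9.44]{RW}, this
condition implies metric regularity of the constraint, and hence \eqref{eq:model}.

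(iv) Take $C=\{\varphi\le0\}$.
\end{proof}

\section{Subsmooth Sets and Metrically Subregular Conic Inequalities}

We first construct convex models for H\"older moduli and in low dimensions. We then
show that they can fail to exist in all remaining cases. The starting point is the
following embedding.

\begin{lemma}\label{lem:embedding}
Let $n\ge1$ and $\alpha\in(0,1]$. There are an integer $m\le12n/\alpha$, a $C^1$
mapping $g:\R^n\to\R^m$ whose first $n$ components form the identity, and a continuous
mapping $\lambda:\R^n\to\R^m$ such that
\begin{equation}\label{eq:embedding}
 \ip{\lambda(x)}{g(y)-g(x)}\le-\|y-x\|^{1+\alpha}\quad\text{for all }x,y\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
We first work on the line. Put $q=\lceil4/\alpha\rceil$ and $\beta=\alpha/4$. For
$k\ge0$ let
\[
 r_k=r_0^{(1+\alpha/2)^k},\qquad\delta_k=r_k^\beta,
\]
where $r_0\in(0,1)$ is so small that $\sum_kk\,r_k^{\beta/4}\le1/72$. Write $j\prec k$
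if $j<k$ and $j\equiv k\pmod q$. Since $(1+\alpha/2)^q\ge4$, we have
\begin{equation}\label{eq:gap}
 r_k\le r_j^4\quad\text{whenever }j\prec k.
\end{equation}

Split $\R^{2q}$ into $q$ orthogonal planes, indexed by the residues modulo $q$. Let
$e_k(x)$ be the vector $(\cos(x/r_k),\sin(x/r_k))$ in the plane with index
$k\bmod q$. Set $a_k=\delta_ke_k$ and $b_k=\delta_kr_ke_k$, and define
\[
 v=\sum_ka_k,\qquad u=\sum_kb_k,\qquad
 u_0(x)=\frac{x^2}{r_0}+\sum_{j\prec k}\ip{a_j(x)}{b_k(x)}.
\]
We have $\sum_k\delta_k<\infty$, $\|b_k'\|=\delta_k$, and
$|\ip{a_j}{b_k}'|\le2\delta_j\delta_k$ for $j\prec k$. Thus $v$ is continuous, and $u$
and $u_0$ are $C^1$.

Fix $x,y\in\R$ and put $h=y-x$. For a $C^1$ mapping $\phi$, write
$\Delta\phi=\phi(y)-\phi(x)$ and $\mathcal R\phi=\Delta\phi-\phi'(x)h$. We claim that
\begin{equation}\label{eq:kernel}
 P(x,y):=\mathcal Ru_0-\ip{v(x)}{\mathcal Ru}\ge\tfrac14|h|^{1+\alpha}.
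\end{equation}
The identity
\[
 \mathcal R\ip{a_j}{b_k}=\ip{\Delta a_j}{\Delta b_k}
 +\ip{\mathcal Ra_j}{b_k(x)}+\ip{a_j(x)}{\mathcal Rb_k}
\]
shows that the terms $\ip{a_j(x)}{\mathcal Rb_k}$ with $j\prec k$ cancel in $P$.
Different planes are orthogonal, so
\begin{equation}\label{eq:expansion}
 P(x,y)=\frac{h^2}{r_0}+\sum_k\delta_k^2r_k\Big(1-\cos\frac h{r_k}\Big)
 +\sum_{j\prec k}E_{jk},
\end{equation}
where
\[
 E_{jk}=\ip{\Delta a_j}{\Delta b_k}+\ip{\mathcal Ra_j}{b_k(x)}
 -\ip{a_k(x)}{\mathcal Rb_j}.
\]

Let $\mu_j=\min\{1,|h|/r_j\}$. Then $\|\Delta e_j\|\le2\mu_j$,
$\|\mathcal Re_j\|\le2\mu_j|h|/r_j$ and $\|\Delta b_k\|\le\delta_k|h|$. Each of the
three terms of $E_{jk}$ is therefore at most $2\delta_j\delta_k\mu_j|h|$ in absolute
value. Using $\mu_j\le(|h|/r_j)^\alpha$ and \eqref{eq:gap}, we obtain
\[
 |E_{jk}|\le6r_j^{-3\beta}r_k^\beta|h|^{1+\alpha}\le6r_k^{\beta/4}|h|^{1+\alpha},
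 \qquad\sum_{j\prec k}|E_{jk}|\le\tfrac1{12}|h|^{1+\alpha}.
\]

The other terms in \eqref{eq:expansion} are nonnegative. If $|h|>r_0$, then
$h^2/r_0\ge|h|^{1+\alpha}$. If $r_{k+1}<|h|\le r_k$, then
$|h|^{1-\alpha}\ge r_k^{(1+\alpha/2)(1-\alpha)}\ge r_k^{1-\alpha/2}$, and hence
\[
 \delta_k^2r_k\Big(1-\cos\frac h{r_k}\Big)\ge\tfrac13r_k^{\alpha/2-1}h^2
 \ge\tfrac13|h|^{1+\alpha}.
\]
This proves \eqref{eq:kernel}.

Now put $v_0=u_0'-\ip{v}{u'}$ and define, for $x\in\R^n$,
\begin{align*}
 g(x)&=\Big(x_1,\dots,x_n,\ u(x_1),\dots,u(x_n),\ \sum_iu_0(x_i)\Big),\\
 \lambda(x)&=4\big(v_0(x_1),\dots,v_0(x_n),\ v(x_1),\dots,v(x_n),\ -1\big).
\end{align*}
Since $1+\alpha\le2$,
\[
 \ip{\lambda(x)}{g(y)-g(x)}=-4\sum_iP(x_i,y_i)
 \le-\sum_i|y_i-x_i|^{1+\alpha}\le-\|y-x\|^{1+\alpha}.
\]
Finally, $q\le5/\alpha$ gives $m=n+2qn+1\le12n/\alpha$.
\end{proof}

This one mapping represents every set and every function of the corresponding
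H\"older class.

\begin{theorem}\label{th:holder}
Let $\alpha\in(0,1]$, let $\omega(r)=O(r^\alpha)$, and let $g:\R^n\to\R^m$ be the
mapping of Lemma~\ref{lem:embedding}, so that $m\le12n/\alpha$.
\begin{itemize}
\item[\rm(i)] If $f$ is $\omega$-semiconvex around $\bar x\in\R^n$, then
$f=\varphi\circ g$ near $\bar x$ for some convex Lipschitz function
$\varphi:\R^m\to\R$.
\item[\rm(ii)] If $S\subseteq\R^n$ is $\omega$-subsmooth around $\bar x$, then $S$ has
a convex model at $\bar x$ whose mapping is $g$.
\end{itemize}
\end{theorem}

\begin{proof}
After changing $c$, we may assume that $\omega(r)=r^\alpha$.

(i) With the notation of \eqref{eq:semiconvex}, put $p_x=(\xi_x,0)+c\lambda(x)$ for
$x\in V$. These vectors are bounded. By \eqref{eq:semiconvex} and
\eqref{eq:embedding},
\[
 f(x)+\ip{p_x}{g(y)-g(x)}\le f(y)\quad\text{for all }x,y\in V,
\]
with equality when $x=y$. Thus $\varphi(z)=\sup_{x\in V}\{f(x)+\ip{p_x}{z-g(x)}\}$
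has the required properties.

(ii) Let $c$ and $V$ be as in \eqref{eq:subsmooth}, and let $C$ be the closed convex
hull of $g(S\cap V)$. Take $y\notin S$ close to $\bar x$, and let $x\in S\cap V$ be a
nearest point of $S$ to $y$. Put
\[
 d=\|y-x\|,\qquad\xi=(y-x)/d,\qquad p=(\xi,0)+c\lambda(x).
\]
By \eqref{eq:subsmooth} and \eqref{eq:embedding}, we have $\ip{p}{z-g(x)}\le0$ for all
$z\in C$. Since $x$ maximizes $\ip{\lambda(x)}{g(\cdot)}$, we also have
$\nabla g(x)^*\lambda(x)=0$. Continuity of $\nabla g$ and boundedness of $\lambda$ on
$V$ now give
\[
 \|p\|\,\dd(g(y),C)\ge\ip{p}{g(y)-g(x)}
 =d+c\ip{\lambda(x)}{g(y)-g(x)-\nabla g(x)(y-x)}\ge\frac d2,
\]
provided $y$ is close enough to $\bar x$. As $\|p\|$ is bounded independently of $y$,
this is \eqref{eq:model}.
\end{proof}

In low dimensions the modulus plays no role, provided the inner mapping may depend on
the data.

\begin{theorem}\label{th:low}
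Let $\omega$ be any modulus.
\begin{itemize}
\item[\rm(i)] If $f$ is $\omega$-semiconvex around $\bar x\in\R$, then
$f=\varphi\circ g$ near $\bar x$, where $g$ is a $C^1$ mapping into $\R^4$ and
$\varphi:\R^4\to\R$ is convex and Lipschitz.
\item[\rm(ii)] If $S\subseteq\R^2$ is $\omega$-subsmooth around $\bar x$, then $S$ has
a convex model of dimension at most $18$ at $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:basic}(iii), on a compact interval $I$ centered at $\bar x$ the
function $f$ is a primitive of a regulated function. Let $\varepsilon(a)\ge0$ be the
jump of that function at an interior point $a$. Only finitely many jumps exceed any
given positive number. Multiplying $f$ by a positive constant, we may assume
$\varepsilon\le1/4$. Supremum norms below are taken over $I$.

Starting with $\delta_1=1/2$, we construct numbers $\delta_k$, finite sets $Z_k$ and
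smooth functions $u_k$. Given $\delta_k$ and $u_1,\dots,u_{k-1}$, choose
$\delta_{k+1}\in(0,\delta_k/2]$ with
\begin{equation}\label{eq:delta}
 \delta_{k+1}\sum_{j<k}\|u_j''\|_\infty\le2^{-k-1}.
\end{equation}
Put $Z_k=\{a:\delta_{k+1}^2<\varepsilon(a)\le\delta_k^2\}$ and
\[
 P_k(x)=\prod_{a\in Z_k}(x-a)\prod_{a\in Z_1\cup\dots\cup Z_{k-1}}(x-a)^2.
\]
Fix a smooth function $\chi:\R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$ and
$|\chi'|\le2$. Define $u_k=b_kP_k$, where
\[
 b_k(x)=\sigma+\sum_{a\in Z_k}(c_a-\sigma)\chi\Big(\frac{x-a}\sigma\Big),
 \qquad c_a=\frac{\varepsilon(a)}{2\delta_k|P_k'(a)|}.
\]
If $\sigma=\sigma_k>0$ is small enough, then $b_k>0$ and
\begin{equation}\label{eq:uk}
\begin{gathered}
 2\delta_k|u_k'(a)|=\varepsilon(a)\ \ (a\in Z_k),\qquad
 \|u_k\|_\infty\le2\delta_k,\qquad\|u_k'\|_\infty\le2\delta_k,\\
 |u_k|\le2^{-k}|u_j|\ \text{ on $I$ for all }j<k.
\end{gathered}
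\end{equation}
Indeed, $u_k=O(\sigma)$ on $I$. For $|x-a|\le\sigma$ with $a\in Z_k$ we have
$|u_k'(x)|\le(3+o(1))c_a|P_k'(a)|\le(3/2+o(1))\delta_k$, and elsewhere
$u_k'=O(\sigma)$. Finally, for $j<k$ the quotient $P_k/P_j$ is a polynomial vanishing
on $Z_k$, so $b_kP_k/(b_jP_j)=O(\sigma)$ on $I$.

Define
\[
 T_k=u_k+u_{k+2}+u_{k+4}+\cdots,\qquad
 U_k=\sum_{j<k,\ j\equiv k\ ({\rm mod}\ 2)}u_j.
\]
By \eqref{eq:uk}, $T_k$ is $C^1$ and $|T_k-u_k|\le|u_k|/2$. Hence the zeros of $T_k$
in $I$ are the points of $Z_1\cup\dots\cup Z_k$. At these points $T_k'=u_k'$, because
all later $u_j$ have double zeros there. So the derivative of $\delta_k|T_k|$ is
regulated, jumps by $\varepsilon(a)$ at each $a\in Z_k$, and has no other jump. These
derivatives form a uniformly convergent series. Consequently
\[
 h(x)=f(x)-x^2-\sum_k\delta_k|T_k(x)|
\]
is a primitive of a regulated function without jumps, and so is $C^1$ in the interior
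of $I$.

Let $[k]\in\{1,2\}$ have the same parity as $k$. Set $g(x)=(x,T_1(x),T_2(x),h(x))$
and
\[
 \varphi(x,z_1,z_2,z_3)=z_3+\sum_{k\ge1}\big(\delta_k|z_{[k]}-U_k(x)|+2^{-k}x^2\big).
\]
Then $f=\varphi\circ g$, since $T_{[k]}-U_k=T_k$. The sum $U_k$ involves only indices
$j\le k-2$, so \eqref{eq:delta} gives $\delta_k\|U_k''\|_\infty\le2^{-k}$. Each
summand is therefore a maximum of two convex functions on $I\times\R^3$. Thus $\varphi$
is convex and Lipschitz there, and it extends to a convex Lipschitz function on $\R^4$.

(ii) Let $\bar x=0$, and take $V=\BB(0,\delta)$ in \eqref{eq:subsmooth} so small that
$c\,\omega(2\delta)\le1/10$. Consider the four coordinate systems $(s,t)$ obtained by
rotating the axes through right angles. Every nonzero vector is, in at least one of
them, a positive multiple of $(a,-1)$ with $|a|\le1$.

Fix one system. Let $\mathcal T$ be the set of triples $(s_0,t_0,a)$ such that
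$x=(s_0,t_0)\in S\cap V$, $|a|\le1$ and $(a,-1)\in\FN(S,x)$. We discard the system if
$\mathcal T$ is empty. For such a triple and $y=x+(\sigma,\rho)\in S\cap V$,
\[
 a\sigma-\rho\le2c\|y-x\|\,\omega(\|y-x\|)\le\|y-x\|/5.
\]
If $a\sigma-\rho>0$, then $|\rho|\le|\sigma|+\|y-x\|/5$, and so $\|y-x\|\le3|\sigma|$.
By concavity of $\omega$, in all cases
\[
 a\sigma-\rho\le18c|\sigma|\,\omega(|\sigma|)\le\Omega(|\sigma|),
 \qquad\text{where }\Omega(r)=36c\int_0^r\omega.
\]
It follows that the function
\[
 f(s)=\sup_{(s_0,t_0,a)\in\mathcal T}\{t_0+a(s-s_0)-\Omega(|s-s_0|)\}
\]
satisfies $f(s)-t\le0$ on $S\cap V$. By Lemma~\ref{lem:basic}(iv), it is semiconvex
around $0$.

Let $\psi$ be the maximum of $0$ and of the functions $f(s)-t$ coming from the
retained systems. Take $y\notin S$ near $0$, with nearest point $x\in S$ and
$d=\|y-x\|$. In one of the systems the normal $y-x$ is a positive multiple of
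$(a,-1)$ with $|a|\le1$. Hence $\psi(y)\ge d-\Omega(d)\ge d/2$. By (i), near $0$ the
function $\psi$ is a convex Lipschitz function of a $C^1$ mapping into
$\R^{4\cdot4+2}$. Lemma~\ref{lem:model}(iv) completes the proof.
\end{proof}

We turn to the obstruction. The next lemma limits the number of widely separated
scales at which a Lipschitz curve in $\R^m$ can keep its odd grid points away from the
convex hull of its even ones.

\begin{lemma}\label{lem:curve}
For all integers $m,N\ge1$ there are $c_0,C_0>0$ with the following property. Let
$\eta,\kappa\in(0,1)$, and let $R_1,\dots,R_N>0$ satisfy
\begin{equation}\label{eq:ratio}
 R_{l+1}\le c_0\,\eta\,\kappa^{m+1}R_l\qquad(1\le l<N).
\end{equation}
Let $w:J=[0,3R_1]\to\R^m$ be $1$-Lipschitz. Suppose that, for every $l$ and every odd
multiple $s\in J$ of $R_l$, there is $p\in\R^m$ with $\|p\|\le1$ and
\begin{equation}\label{eq:oddeven}
 \ip{p}{w(s')-w(s)}\le-\eta R_l\quad\text{for all even multiples $s'\in J$ of $R_l$}.
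\end{equation}
Then $(\eta/\kappa)^N\le C_0\,\kappa^{-m}$.
\end{lemma}

\begin{proof}
The closed ball of radius $N$ in $\R^m$ can be partitioned into at most
$Q=C_1\kappa^{-m}$ cells of diameter at most $\kappa/2$, where $C_1\ge1$ depends only
on $m$ and $N$. Put $c_0=1/(80NC_1)$.

Call a vector $p$ with $\|p\|\le1$ an \emph{$R$-support at $s$} if
$\ip{p}{w(s')-w(s)}\le R$ for all $s'\in J$. It is then an $(R+|s-\tilde s|)$-support
at any $\tilde s\in J$. Every point of $J$ is within $2R_l$ of an even multiple of
$R_l$ in $J$. So the vector in \eqref{eq:oddeven} is a $2R_l$-support at $s$.

\smallskip
\emph{Claim.} For each $l$ and each closed interval $I\subseteq J$ of length $3R_l$,
there are vectors $p_j,v_j$ $(l\le j\le N)$ of norm at most $1$ such that every $p_j$
is a $5R_l$-support at every point of $I$, and
\begin{equation}\label{eq:triangular}
 \ip{p_j}{v_j}\ge\eta/4\quad(l\le j\le N),\qquad
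 |\ip{p_j}{v_i}|\le\kappa\quad(l\le i<j\le N).
\end{equation}

We argue by downward induction on $l$. The interval $I$ contains an even multiple $a$
of $R_l$ together with $b=a+R_l$. Let $p_l$ be the vector given by \eqref{eq:oddeven}
at $b$. It is a $5R_l$-support throughout $I$, and
\begin{equation}\label{eq:rise}
 \ip{p_l}{w(b)-w(a)}\ge\eta R_l.
\end{equation}
If $l=N$, take $v_N=(w(b)-w(a))/R_N$.

Let $l<N$ and put $r=R_{l+1}$. By \eqref{eq:ratio}, $r\le\eta\kappa R_l/(80NQ)$. Put
$H=\lfloor R_l/(3r)\rfloor$ and $s_i=a+3ri$. For $0\le i<H$, the induction hypothesis
on $[s_i,s_{i+1}]$ provides vectors $p^i_j,v^i_j$ $(j>l)$. Color the index $i$ by the
cell containing $\sum_{j>l}p^i_j$.

Let $i_1=0$. Given $i_t<H$, let $i_t'$ be the last index with the same color as $i_t$,
and put $i_{t+1}=i_t'+1$. Stop on reaching $H$. No color is used twice, so there are
at most $Q$ steps. The intervals $[s_{i_t},s_{i_t'}]$ are disjoint, and they cover
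$[a,b]$ except for gaps of total length at most $6rQ\le\eta R_l/2$. Write
\[
 h_t=s_{i_t'}-s_{i_t},\qquad D_t=\ip{p_l}{w(s_{i_t'})-w(s_{i_t})}.
\]
By \eqref{eq:rise},
\[
 \sum_tD_t\ge\frac{\eta R_l}2\ge\sum_t\Big(\frac{\eta h_t}4+\frac{\eta R_l}{4Q}\Big).
\]
Choose $t$ with $D_t\ge\eta h_t/4+\eta R_l/(4Q)$, and write $i=i_t$, $i'=i_t'$ and
$h=h_t$. Then $h\ge D_t\ge\eta R_l/(4Q)$, so $5r/h\le\kappa/(4N)$. The vector
$v_l=(w(s_{i'})-w(s_i))/h$ satisfies $\ip{p_l}{v_l}\ge\eta/4$.

The support properties at $s_i$ and $s_{i'}$ give
\[
 \ip{p^i_j}{v_l}\le\frac\kappa{4N},\qquad
 \ip{p^{i'}_j}{v_l}\ge-\frac\kappa{4N}\qquad(j>l).
\]
Since $i$ and $i'$ have the same color, the second family of inequalities yields
$\sum_{j>l}\ip{p^i_j}{v_l}\ge-3\kappa/4$. Together with the first family, this shows
that $|\ip{p^i_j}{v_l}|\le\kappa$ for every $j>l$. Now take $p_j=p^i_j$ and
$v_j=v^i_j$ for $j>l$. As $5r+3R_l\le5R_l$, these $p_j$ are $5R_l$-supports throughout
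$I$. The claim follows.

\smallskip
Apply the claim with $l=1$, and define positive definite matrices
\[
 A_0=\kappa^2\,{\rm Id},\qquad A_j=A_{j-1}+v_jv_j^{\top}.
\]
By \eqref{eq:triangular}, $\ip{A_{j-1}p_j}{p_j}\le N\kappa^2$. The Cauchy--Schwarz
inequality gives
\[
 \frac{\det A_j}{\det A_{j-1}}=1+\ip{A_{j-1}^{-1}v_j}{v_j}
 \ge\frac{\ip{p_j}{v_j}^2}{\ip{A_{j-1}p_j}{p_j}}\ge\frac{\eta^2}{16N\kappa^2}.
\]
On the other hand, $\det A_N/\det A_0\le((N+1)/\kappa^2)^m$. Multiplying over $j$
proves the lemma.
\end{proof}

We now build sets all of whose convex models contain such curves. Let $N_k,M_k\ge1$ be
integers and let $0<\eta_k\le2^{-k}/10$, for $k\ge1$. Put
\[
 R_{k,l}=\eta_k^{\,lM_k},\qquad s_k=2^{-k},\qquad J_k=[s_k,s_k+3R_{k,1}].
\]
Fix a smooth function $\theta:\R\to[0,1]$ that equals $1$ on $[0,3]$ and is supported
in $[-1,4]$. For the integers $l$ with $1\le l\le\sup_kN_k$, define
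\begin{equation}\label{eq:gamma}
 \gamma_l(s)=\sum_{k:\,N_k\ge l}\eta_kR_{k,l}\,
 \theta\Big(\frac{s-s_k}{R_{k,1}}\Big)\Big(2+\cos\frac{\pi(s-s_k)}{R_{k,l}}\Big),
\end{equation}
and set
\begin{equation}\label{eq:F}
 F(s,t)=\sup_l\Big\{\frac tl-\gamma_l(s)\Big\},\qquad(s,t)\in\R^2.
\end{equation}

\begin{lemma}\label{lem:example}
\begin{itemize}
\item[\rm(i)] The functions $\gamma_l$ are $C^1$, with uniformly bounded derivatives.
Suppose that a modulus $\omega$ satisfies
\begin{equation}\label{eq:budget}
 \eta_k\le\omega\big(\eta_k^{\,N_kM_k}\big)\quad\text{for all }k.
\end{equation}
Then $|\gamma_l'(s)-\gamma_l'(s')|\le c\,\omega(|s-s'|)$ with $c$ independent of $l$,
and the Lipschitz function $F$ satisfies \eqref{eq:semiconvex} with $V=\R^2$.
\item[\rm(ii)] Let $\psi:\R^2\to\R$ be continuous, semiconvex around $0$ and
differentiable at $0$. Suppose that $\epi(F+\psi)$ has a convex model of dimension $m$
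at $(0,0,\psi(0))$. If $N,q\ge1$ are integers such that
\[
 N_k\ge N\quad\text{and}\quad M_k\ge q(m+1)+2\qquad\text{for all large }k,
\]
then $(q-1)N\le qm$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $r_k=\eta_k^{N_kM_k}$. The summands in \eqref{eq:gamma} have disjoint
supports. The first and second derivatives of the $k$th summand are bounded by
$c_1\eta_k$ and $c_1\eta_k/r_k$, where $c_1$ depends only on $\theta$. As
$\sum_k\eta_k<\infty$, the first assertion follows. Over a distance $h$, the first
derivative of the $k$th summand changes by at most
\[
 2c_1\eta_k\min\{1,h/r_k\}\le2c_1\omega(r_k)\min\{1,h/r_k\}\le2c_1\omega(h).
\]
At most two summands contribute to $\gamma_l'(s)-\gamma_l'(s')$. It remains to apply
Lemma~\ref{lem:basic}(iv).

(ii) After an affine change of variables in $\R^3$, we may assume $\psi(0)=0$ and
$\nabla\psi(0)=0$. Let $S=\epi(F+\psi)$, and let $g,\tau$ be as in \eqref{eq:model}.
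In what follows $k$ is large, and $o(1)$ denotes quantities that tend to $0$ as
$k\to\infty$, uniformly for $s,s'\in J_k$ and $l\le N$. On $J_k$ we have
\[
 \eta_kR_{k,l}\le\gamma_l\le3\eta_kR_{k,l}.
\]
The lower value is taken when $s-s_k$ is an odd multiple of $R_{k,l}$, and the upper
value when it is an even multiple.

For $s\in J_k$ put $t_l(s)=l(l+1)\gamma_l(s)$. At the point $(s,t_l(s))$, the $l$th
term of \eqref{eq:F} equals $l\gamma_l(s)$. A term with index $j>l$ is at most
$t_l(s)/(l+1)=l\gamma_l(s)$. A term with $j<l$ is negative, because
$\gamma_l(s)\le3\eta_k\gamma_j(s)$. So the supremum is attained at the index $l$.
Define
\[
 x_0(s)=(s,0,\psi(s,0)),\qquad
 x_l(s)=\big(s,\ t_l(s),\ l\gamma_l(s)+\psi(s,t_l(s))\big).
\]
The point $x_l(s)$ lies on the graph of $F+\psi$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:offset}
 x_l(s)-x_0(s)=\gamma_l(s)\,(d_l+o(1)),\qquad\text{where }d_l=(0,\,l(l+1),\,l).
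\end{equation}

The gradient $(-\gamma_l'(s),1/l)$ of the active term is a Fr\'echet subgradient of
$F$ at $(s,t_l(s))$. By Lemma~\ref{lem:basic}(ii), $\psi$ has a Fr\'echet subgradient
of size $o(1)$ at the same point. Hence $\FN(S,x_l(s))$ contains a vector
$\nu_l+o(1)$, where $\nu_l=(0,1/l,-1)$. Note that $\ip{\nu_l}{d_l}=1$.

Let $p$ be the multiplier associated with this normal by \eqref{eq:bcq}. Then
$\|p\|\le2\tau$ and $\nabla g(0)^*p=\nu_l+o(1)$. Since $g$ is $C^1$,
\eqref{eq:offset} gives
\[
 \ip{p}{g(x_l(s'))-g(x_0(s'))}=(1+o(1))\gamma_l(s')\quad\text{for all }s'\in J_k.
\]
Moreover, \eqref{eq:bcq} gives $\ip{p}{g(x_l(s'))-g(x_l(s))}\le0$. For the curve
$w=g\circ x_0$ we obtain
\[
 \ip{p}{w(s')-w(s)}\le(1+o(1))\gamma_l(s)-(1+o(1))\gamma_l(s').
\]
If $s-s_k$ is an odd multiple of $R_{k,l}$ and $s'-s_k$ is an even multiple, the
right-hand side is at most $-\eta_kR_{k,l}$.

The curve $w$ is $L$-Lipschitz near $0$ for some $L\ge1$. Apply
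Lemma~\ref{lem:curve} to $w(s_k+\cdot)/L$ and the vectors $p/(2\tau)$, with
\[
 \eta=\frac{\eta_k}{2\tau L},\qquad\kappa=\eta_k^q,\qquad R_l=R_{k,l}.
\]
Condition \eqref{eq:ratio} holds for large $k$, because
$\eta_k^{M_k}\le\eta_k^2\kappa^{m+1}$. We conclude that
\[
 \eta_k^{-(q-1)N}\le C_0(2\tau L)^N\eta_k^{-qm}.
\]
Letting $k\to\infty$ yields $(q-1)N\le qm$.
\end{proof}

\begin{theorem}\label{th:nowhere}
Let $\omega$ be a modulus that is not H\"older, and let $n\ge2$. There is a Lipschitz
function $f:\R^n\to\R$, $\omega$-semiconvex around every point, whose epigraph has no
convex model of any finite dimension at any boundary point. In particular, $f$ is
lower-$C^1$ and is amenable at no point.
\end{theorem}

\begin{proof}
It suffices to treat $n=2$, since a model for $S\times\R^{n-2}$ restricts to one for
$S$. For each $k$ there are arbitrarily small $r>0$ with $\omega(r)\ge r^{1/k^2}$. We
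can therefore take $N_k=M_k=k$ and choose $\eta_k\le2^{-k}/10$ satisfying
\eqref{eq:budget}. Let $F$ be given by \eqref{eq:F}.

By Rademacher's theorem, we can choose inductively a dense sequence $(a_i)$ in $\R^2$
such that $F$ is differentiable at $a_i-a_j$ whenever $i\ne j$. Put
\[
 f(x)=\sum_{i\ge1}2^{-i}\big(F(x-a_i)-F(-a_i)\big).
\]
By Lemma~\ref{lem:example}(i), $f$ is Lipschitz and satisfies \eqref{eq:semiconvex} on
$\R^2$. For each $i$ we can write $2^if(a_i+\cdot)=F+\psi_i$. The function $\psi_i$ is
$\omega$-semiconvex. It is differentiable at $0$, because its summands are
differentiable there and have summable Lipschitz constants.

Suppose that $\epi f$ has a convex model of dimension $m$ at some boundary point. It
then has one at some point $(a_i,f(a_i))$. Lemma~\ref{lem:example}(ii), applied with
$\psi=\psi_i$, $q=2$ and $N=2m+1$, gives $2m+1\le2m$, a contradiction. The last
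assertion follows from Lemma~\ref{lem:model}(iii).
\end{proof}

The preceding results combine into the following characterization.

\begin{theorem}\label{th:main}
Let $n\ge1$ and let $\omega$ be a modulus. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Either $n=1$, or $\omega$ is a H\"older modulus.
\item[\rm(ii)] Every closed set $S\subseteq\R^{n+1}$ that is $\omega$-subsmooth around
a point $\bar x$ coincides near $\bar x$ with the solution set of a conic inequality
$\Phi(x)\le_K0$ that is metrically subregular at $\bar x$, where $\Phi$ is $C^1$ and
$K$ is a closed convex cone in a finite-dimensional space.
\item[\rm(iii)] Every function that is $\omega$-semiconvex around a point
$\bar x\in\R^n$ is amenable at $\bar x$.
\item[\rm(iv)] Every Lipschitz function on $\R^n$ that is $\omega$-semiconvex around
every point is amenable at one point at least.
\end{itemize}
\end{theorem}

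\begin{proof}
By Theorems~\ref{th:holder} and~\ref{th:low} and Lemma~\ref{lem:model}(ii), (i)
implies both (ii) and (iii). Clearly (iii) implies (iv). Suppose that (i) fails, and
let $f$ be given by Theorem~\ref{th:nowhere}. Then $f$ violates (iv). Its epigraph is
$\omega$-subsmooth by Lemma~\ref{lem:basic}(i), so it violates (ii).
\end{proof}

\begin{remark}
The threshold is not the Dini condition $\int_0^1\omega(r)\,dr/r<\infty$. A modulus
equal to $\exp(-\sqrt{\log(1/r)})$ for small $r$ satisfies that condition and decays
faster than every negative power of $\log(1/r)$. Theorem~\ref{th:nowhere} nevertheless
applies to it.
\end{remark}

\section{Applications to Systems of Smooth Inequalities}

A system of $N$ inequalities of class $C^1$ with a local error bound is itself a
metrically subregular conic inequality, with $K=\R^N_+$. We ask whether a different
mapping and a different convex set can describe the same feasible set in a smaller
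dimension.

\begin{theorem}\label{th:systems}
\begin{itemize}
\item[\rm(i)] Let $\alpha\in(0,1]$, let $(f_t)_{t\in T}$ be any nonempty family of
$C^1$ functions on $\R^n$, and let $\bar x\in S=\{x:f_t(x)\le0\text{ for all }t\}$.
Suppose that, on a neighborhood of $\bar x$, the gradients $\nabla f_t$ are uniformly
bounded and uniformly $\alpha$-H\"older, and
\[
 \dd(x,S)\le\tau\max\{\sup\nolimits_tf_t(x),0\}.
\]
Then $S$ has a convex model of dimension at most $12n/\alpha$ at $\bar x$.
\item[\rm(ii)] Let $N\ge1$ and $\alpha=1/(N^3+N^2+2N)$. There are $N$ inequalities of
class $C^{1,\alpha}$ on $\R^3$ that satisfy the Mangasarian--Fromovitz condition
everywhere, and whose feasible set contains the origin and has no convex model of
dimension less than $N$ there.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:basic}(iv), $\sup_tf_t$ is $r^\alpha$-semiconvex around
$\bar x$. Apply Theorem~\ref{th:holder}(i) and Lemma~\ref{lem:model}(iv).

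(ii) In \eqref{eq:gamma} take $N_k=N$, $M_k=N(N+1)+2$ and $\eta_k=2^{-k}/10$. Then
\eqref{eq:budget} holds for $\omega(r)=r^\alpha$, so the inequalities
\[
 \frac tl-\gamma_l(s)-z\le0\qquad(l=1,\dots,N)
\]
in the variables $(s,t,z)$ are of class $C^{1,\alpha}$. Each left-hand side has
derivative $-1$ in the direction $(0,0,1)$, which gives the Mangasarian--Fromovitz
condition. The feasible set is $\epi F$.

Suppose that this set has a model of dimension $m\le N-1$ at the origin. Then
$M_k\ge(N+1)(m+1)+2$. Lemma~\ref{lem:example}(ii), with $\psi=0$ and $q=N+1$, gives
$N^2\le(N+1)m\le N^2-1$, which is impossible.
\end{proof}

The last theorem shows that, for $n\ge3$, the dimension in Theorem~\ref{th:holder}
must grow at least as a power of $1/\alpha$. If the inner mapping is fixed in advance,
the order $n/\alpha$ is optimal for every $n$.

\begin{theorem}\label{th:dimension}
Let $\alpha\in(0,1]$.
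\begin{itemize}
\item[\rm(i)] For $n\ge3$, let $m(n,\alpha)$ be the least integer such that every
closed subset of $\R^n$ that is $r^\alpha$-subsmooth around a point has a convex model
of at most that dimension at the point. Then
\[
 \frac1{\sqrt{8\alpha}}-1\le m(n,\alpha)\le\frac{12n}\alpha.
\]
\item[\rm(ii)] Let $n\ge1$, let $U\subseteq\R^n$ be nonempty and open, and let
$g:U\to\R^m$ be $C^1$. Suppose that, for each $x\in U$, every function that is
$r^\alpha$-semiconvex around $x$ equals $\varphi\circ g$ near $x$ for some finite
convex function $\varphi$. Then $m\ge n/\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem~\ref{th:holder}(ii). Let $N\ge0$ be the largest integer
with $2N(N+1)\le1/\alpha$. Then $2(N+2)^2>1/\alpha$, so it suffices to show that
$m(n,\alpha)\ge N/2$. We may assume $N\ge1$.

Take $N_k=N$, $M_k=2N+2$ and $\eta_k=2^{-k}/10$. Condition \eqref{eq:budget} holds for
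$\omega(r)=r^\alpha$, so $\epi F\times\R^{n-3}$ is $r^\alpha$-subsmooth around the
origin. If it had a model of dimension $m<N/2$ there, so would $\epi F$, and we would
have $M_k\ge2(m+1)+2$. Lemma~\ref{lem:example}(ii) with $q=2$ would then give
$N\le2m$, a contradiction.

(ii) Shrinking $U$, we may assume that $g$ is $L$-Lipschitz with $L\ge1$. For each
$x\in U$, the function $-\|\cdot-x\|^{1+\alpha}$ is of class $C^{1,\alpha}$, so it
equals $\varphi_x\circ g$ near $x$ for some finite convex $\varphi_x$. A subgradient
$\lambda(x)$ of $\varphi_x$ at $g(x)$ then satisfies \eqref{eq:embedding} for all $y$
near $x$.

By countable subadditivity, there is a set $E\subseteq U$ of positive outer measure on
which $\lambda$ is bounded and such that \eqref{eq:embedding} holds for all
$x,y\in E$. Adding the inequalities for $(x,y)$ and $(y,x)$ gives
\[
 \|\lambda(x)-\lambda(y)\|\ge\frac2L\|x-y\|^\alpha\qquad(x,y\in E).
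\]
For small $r$, the set $E$ contains an $r$-separated subset with at least a positive
constant times $r^{-n}$ points. Its image under $\lambda$ is $(2r^\alpha/L)$-separated
and lies in a fixed bounded subset of $\R^m$, so it has $O(r^{-\alpha m})$ points.
Hence $n\le\alpha m$.
\end{proof}

\section*{Conclusion}

We have compared subsmoothness with the existence of a smooth, metrically subregular
conic description in finite dimensions. For sets in dimension at least three, and for
functions of at least two variables, a modulus guarantees a finite-dimensional
convex-composite representation exactly when it is H\"older. For planar sets and for
functions of one variable, every modulus does. Thus the finite-dimensional
representability of lower-$C^2$ functions extends to all lower-$C^{1,\alpha}$
functions, with a $C^1$ inner mapping, and it can fail at every point for a
lower-$C^1$ function. The obstruction comes from the bounded multipliers supplied by
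metric subregularity.

Two questions are left open. Theorem~\ref{th:main} classifies moduli and does not
characterize the individual sets that have a convex model. Also, for fixed $n\ge3$, the
exact growth of $m(n,\alpha)$ between $\alpha^{-1/2}$ and $\alpha^{-1}$ is not
determined here.

\end{document}
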